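\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tl}{\underline t}
\newcommand{\tu}{\bar t}
\title{Persuasion Without Information:\\ Hidden Eligibility in Large Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A government that knows nothing about a technology can still choose who is subsidised to try it. We ask how much control over public beliefs this gives it. Early users receive conditionally independent binary signals, the government commits to a hidden and possibly correlated assignment of eligibility, and a late user sees who adopted. For an interval of states, we characterise the experiments that can be approached as the early cohort grows. They are exactly those whose value never rises when a decision problem is shifted towards better states. If programme costs are set aside and the government's payoff is a smooth function of the posterior mean, it matches a fully informed sender in the limit for every prior if and only if that function is S-shaped. It also matches her when the late user has a known adoption cost. If obedience then binds strictly, the loss with $n$ early users is asymptotic to $C^*/(\log n)^2$ for an explicit constant $C^*$. The loss does not vanish when only aggregate take-up is observed, whereas the additional power to deter adoption makes every experiment attainable. With two states and costly coverage, secret geometric lotteries over programme size are asymptotically optimal, and eligibility reports add nothing in the limit.
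\end{abstract}

\section{Introduction}\label{sec:introduction}

A household that is weighing up a new technology can usually see the choices of many earlier users. Some of them were subsidised, and the household may not know which. With one earlier user, this doubt matters. With thousands, it seems that it should not. If a known fraction of users is left without support, the rate of non-adoption reveals the quality of the technology, and nothing the government says about eligibility can change what the household learns.

In this paper, we show that the opposite holds once the government can correlate eligibility across users. We take the instruments of \citet{LZ}. The government observes neither the state nor any signal. It cannot hide an action or pay the late user. It can only decide, in advance and in secret, which early users are offered a rebate, and release a report about that decision. \citet{LZ} solve the problem with one early user and leave open the case in which a whole cohort is observed. We find that, in standard adoption problems, a large cohort makes these instruments as persuasive as complete control over information about the state.

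Our main result describes everything the government can make the public learn in the large-cohort limit. Index states by minus the logarithm of the probability of a low signal, and suppose they form an interval or an evenly spaced grid. An experiment is attainable if and only if it \emph{fades}: moving a decision problem towards better states never raises its value. No report is needed. Revealing the states below a cutoff and pooling the rest, known as upper censorship, is a fading experiment. Pooling the bad states and revealing the good ones is not.

The restriction has a simple source. By deleting names at random from the list of non-adopters, the late user can simulate what she would have seen in a better state. The substance of the theorem is that there is no other restriction. The government hides the number of unsubsidised users, so that the length of the list says little. It then chooses their identities so that the names on the list spell out messages, each of which becomes legible only when the list is long enough. The state thus determines which messages are read, although the government wrote all of them without knowing it.

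We use the characterisation to compare the government with a sender who knows the state, first leaving aside the cost of the programme. With an interval of states and a smooth payoff from the posterior mean, the two do equally well in the limit for every prior exactly when that payoff is convex and then concave. This includes adoption with an externality and a smooth log-concave density of late costs. The conclusion also holds with a known late cost. For a small externality, the government then approaches the first-best late decision without paying the late user. For a large externality, we determine the leading term of the loss, which is of order $1/(\log n)^2$ with $n$ early users.

In the latter case, approaching the full value requires nearly universal coverage. We therefore also let coverage be costly. In the two-state environment of \citet{LZ}, we solve the large-cohort problem over all eligibility and reporting rules. Their partial certificate is no longer needed. Its place is taken by a secret lottery over a geometric ladder of programme sizes. With an interval of states and a known late cost, secret variation in coverage is strictly beneficial whenever the best fixed coverage is a smooth interior optimum, however small the externality.

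Finally, we identify what the results depend on. If the late user sees only the number of adopters, the loss in the known-cost problem stays bounded away from zero. If she sees identities and the government can deter adoption as well as induce it, the fading restriction disappears and every experiment is attainable.

\subsection{Related literature}\label{sec:literature}

The closest paper is \citet{LZ}, from which we take the behaviour of early users, the restriction of reports to eligibility records, and the welfare criterion. With one early user and two states, their reporting problem reduces to splitting a posterior on an interval. With a cohort, the government also chooses the dependence among eligibility draws, and the feasible set must first be found. In the observational-learning literature, \citet{BHJ} study an uninformed planner who uses transfers and controls the disclosure of past actions. Our government has no control over the observation of actions.

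Our benchmark is the sender of \citet{KG}. We use the theorem of \citet{KMZ} that upper censorship is optimal for every prior precisely when the sender's payoff is S-shaped. Our converse uses a convex majorant in the manner of \citet{DM}. Several recent papers recover the persuasion value under weaker instruments. \citet{AS} remove commitment from a sender who privately runs experiments, and \citet{Gef} replaces commitment to disclosure with a privately realised payment lottery. In both papers the sender sees information about the state before she communicates. \citet{Kra} shows how secret randomisation over information structures disciplines an expert. \citet{JWX} study separate sources that each garble their own coordinate of the state. They also describe work by Arieli, Gradwohl and Zeng in which, with a binary state, many senders recover the full value using hidden shared randomness. Our early users cannot be assigned arbitrary garblings. Each either follows her signal or adopts regardless, so every non-adoption publicly reveals a low signal.

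The constructions borrow from cryptography. Our messages use the threshold scheme of \citet{Sha}. That receivers with better channels can be made to decode more messages, while learning nothing about the rest, is the idea of layered secrecy \citep{ZLLPS}; \citet{GIKOS} study more generally what one-way communication over noisy channels can securely achieve. Here the quality of the channel is itself the payoff-relevant state, and the task is to control what is learnt about it. The extension with charges uses private simultaneous messages \citep{FKN}. Two distributions that arise below are familiar elsewhere. Geometric noise is optimal for private counting \citep{GRS}, and the squared-sine density minimises Fisher information on an interval \citep{Bic}.

Section \ref{sec:model} sets out the model, and Section \ref{sec:information} proves the characterisation. Section \ref{sec:value} turns to welfare and coverage. Section \ref{sec:extensions} varies what is observed and what the government can do. Section \ref{sec:limits} discusses interpretation and limits, and Section \ref{sec:conclusion} concludes. Proofs for Sections \ref{sec:value} and \ref{sec:extensions} appear in the appendices.

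\section{Environment and behaviour}\label{sec:model}

\subsection{Users, signals, and eligibility}

There are $n$ early users and one late user. The state is $t\in T\subset(0,\infty)$, and the return to adoption is $\theta=\theta(t)\in[0,1]$, which is strictly increasing in $t$. Given the state, early users receive independent binary signals, each low with probability $e^{-t}$. The exponential form only fixes how states are labelled. We consider two cases.
\begin{itemize}
\item In the \emph{interval case}, $T=[\tl,\tu]$, the function $\theta$ is continuously differentiable with $\theta'>0$, and the prior has a continuous positive density $f$.
\item In the \emph{grid case}, $T$ is a finite arithmetic progression starting at $\tl$, and integrals over $T$ are sums. Every two-state model is of this kind.
\end{itemize}

Early users act simultaneously. An eligible user adopts after either signal, and an ineligible user adopts only after a high signal. This is optimal when the early adoption cost lies between the two private posterior means and the rebate covers the shortfall after a low signal. We take this behaviour as given throughout.

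A \emph{policy} is a joint distribution of the set $I\subseteq\{1,\dots,n\}$ of ineligible users and a report $m$ from a finite set. The government publicly commits to it, and $(I,m)$ is drawn independently of the state and the signals. A user's own eligibility therefore tells her nothing about the state. Write $M=|I|$, so that realised coverage is $r=1-M/n$. The late user observes $m$ and the set of non-adopters,
\[
 N=\{i\in I:\text{user $i$ has a low signal}\}.
\]

\subsection{Experiments and payoffs}

An \emph{experiment} is a measurable family $P=(P_t)_{t\in T}$ of distributions on a standard Borel space. Each policy generates the experiment of observing $(N,m)$. A \emph{decision problem} is a finite family $w=(w_a)$ of integrable functions on $T$, where $w_a(t)$ is the payoff of action $a$ multiplied by a prior density. Its value is
\[
 \val(P,w)=\sup\sum_a\int_Tw_a(t)\,\Prb_t(a\text{ is chosen})\,dt,
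\]
where the supremum is over randomised decision rules. The value is 1-Lipschitz in the norm $\|w\|=\int_T\max_a|w_a(t)|\,dt$.

\begin{definition}
An experiment $P$ is \emph{attainable} if there are policies, one for each cohort size $n$, whose experiments $P^n$ satisfy $\val(P^n,w)\to\val(P,w)$ for every decision problem $w$.
\end{definition}

Let $\mu$ be the late user's posterior mean of $\theta$. For each $x$, the quantity $\E(\mu-x)_+$ is the value of a two-action problem. The convergence in the definition therefore implies weak convergence of the distribution of $\mu$.

The government receives $v(\mu)$ from the late decision. Let $V_n$ be the supremum of $\E v(\mu)$ over policies with $n$ early users, and let $V^*$ be the supremum over all experiments. Thus $V^*$ is the value of a sender who knows the state and can commit to any disclosure rule. Since additional users can always be made eligible, $V_n$ is nondecreasing. The costs and direct benefits of early adoption enter in Section \ref{sec:costly}.

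\section{Eligibility and public information}\label{sec:information}

\subsection{The information in a list of non-adopters}

Let $h>0$, and let $w$ be a decision problem with $w(t)=0$ whenever $t+h\notin T$. Its \emph{shift} $w^h$ equals $w(t-h)$ when $t-h\in T$ and zero otherwise.

\begin{definition}
An experiment $P$ \emph{fades} if $\val(P,w^h)\leq\val(P,w)$ for all such $h$ and $w$.
\end{definition}

\begin{lemma}\label{lem:thin}
Every policy generates a fading experiment. Hence every attainable experiment fades.
\end{lemma}

\begin{proof}
Keep each member of $N$ independently with probability $e^{-h}$. Given $(I,m)$, each ineligible user then appears on the list independently with probability $e^{-(t+h)}$. The thinned observation in state $t$ thus has the distribution of the original observation in state $t+h$. Any rule for $w^h$, applied after thinning, earns the same payoff in $w$. The resulting inequality is preserved in the limit.
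\end{proof}

Upper censorship at $s$ is the observation of $\min\{t,s\}$. It fades, because the map $x\mapsto\min\{x+h,s\}$ carries the observation in state $t$ to the observation in state $t+h$.

Other natural rules fail the test. Suppose that a fading experiment on an interval reveals whether $t<s$, for an interior $s$, and take $0<h\leq\tu-s$. Among states below $\tu-h$, the problem of deciding whether $t<s-h$ has a shift that is solved without error, so it too is solved without error. The remaining states are at least $s$ and are already recognised. Repeating the argument shows that the experiment reveals every state below $s$. In particular, a bare recommendation to adopt above an interior cutoff is not attainable.

\subsection{Sealed messages}

A \emph{message scheme} consists of levels $y_1,\dots,y_J>0$ and a random vector $(X,\xi_1,\dots,\xi_J)$ that is independent of the state, where $X\geq0$ and each $\xi_j$ lies in a finite set. Define
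\[
 Y=X+t,\qquad
 Z_j=\begin{cases}\xi_j,&Y<y_j,\\ *,&Y\geq y_j,\end{cases}
 \qquad Z=(Z_1,\dots,Z_J).
\]
We call message $j$ \emph{open} if $Y<y_j$. The variable $e^{-X}$ will be the hidden scale of the ineligible group, and $e^{-Y}$ the scale of non-adoption. The next lemma shows that an eligibility rule can deliver the open messages while disclosing almost nothing beyond $(Y,Z)$.

\begin{lemma}\label{lem:seal}
Fix a message scheme. Let $p=2k+1$ be a prime at least as large as each message set, let $B=\lceil e^{\max_jy_j}\rceil$, and let $n\geq Jp^2B$. There are a policy without a report, a decoding map $\widehat Z$, and a random set $\widetilde N$, defined jointly with $N$ and the scheme, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Given $(t,X,\xi)$, the distribution of $\widetilde N$ depends only on $(Y,Z)$.
\item For every $t$ and every $\delta\in(0,1]$,
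\begin{equation}
 \Prb_t\big(N\neq\widetilde N\text{ or }\widehat Z(N)\neq Z\big)
 \leq\Prb_t\big(\min_j|Y-y_j|<\delta\big)+Je^{-k\delta^2/9}.\label{eq:error}
\end{equation}
\end{enumerate}
The users beyond the first $Jp^2B$ may either all be eligible or, given $X$, be ineligible independently with probability $e^{-X}$.
\end{lemma}

\begin{proof}
Regard each $\xi_j$ as an element of the field $\F_p$. Draw a polynomial $Q_j$ over $\F_p$ with constant term $\xi_j$ and independent uniform coefficients in degrees $1,\dots,k-1$. Its values at nonzero points are called shares. By interpolation, any $k$ shares determine $\xi_j$, while any $k-1$ shares are independent and uniform whatever the value of $\xi_j$.

Label $J(p-1)Bp$ users by quadruples $(j,i,l,x)$, where $j\leq J$, $i\in\F_p\setminus\{0\}$, $l\leq B$ and $x\in\F_p$. Call such a user a candidate if $x=Q_j(i)$. Put $\alpha=1-2^{-1/B}\leq1/B$. Make each candidate with first label $j$ ineligible independently with probability $\alpha e^{y_j-X}\leq1$. Make everyone else among the first $Jp^2B$ users eligible.

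There is one candidate for each triple $(j,i,l)$. Let $\Pi$ be the set of triples whose candidate does not adopt. Given $(t,X,\xi)$ and the polynomials, each triple belongs to $\Pi$ independently with probability $\alpha e^{y_j-Y}$. The distribution of $\Pi$ therefore depends only on $Y$. Say that share $(j,i)$ is displayed if $(j,i,l)\in\Pi$ for some $l$. Observing the labelled non-adopters is the same as observing $\Pi$ and the values of the displayed shares. The actions of the additional users are conditionally independent of these, and their distribution also depends only on $Y$.

The decoder interpolates $\xi_j$ if at least $k$ of its shares are displayed, and returns $*$ otherwise. To obtain $\widetilde N$, consider each message that is not open but has at least $k$ displayed shares, and replace their values by independent uniform elements of $\F_p$. Given $(t,X,\xi)$ and $\Pi$, the values shown in $\widetilde N$ are independent and uniform for every message that is not open. For an open message, they are shares of a random polynomial with constant term $Z_j$. This proves (i).

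We have $N=\widetilde N$ and $\widehat Z(N)=Z$ provided the messages with at least $k$ displayed shares are exactly the open ones. Put $s=y_j-Y$. Each of the $2k$ shares of message $j$ is displayed independently with probability $1-(1-\alpha e^s)^B$. By Bernoulli's inequality, this is at least $1-2^{-e^s}$ for $s\geq0$ and at most $1-2^{-e^s}$ for $s\leq0$. The increasing function $1-2^{-e^s}$ equals $1/2$ at zero and has derivative above $1/6$ on $[-1,1]$. The display probability is thus at least $1/2+\delta/6$ if $s\geq\delta$, and at most $1/2-\delta/6$ if $s\leq-\delta$. In either case, Hoeffding's inequality bounds the probability that the count falls on the wrong side of $k$ by $e^{-k\delta^2/9}$. Summing over $j$ proves (ii).
\end{proof}

The levels are public, but the contents can depend on $X$. For example, let $X$ be spread over a long and fine grid, and let the levels be closely spaced. Write $X$ in every message with $y_j\leq X+s$, and leave the other messages blank. If $t$ is below $s$, the late user reads $X$ and recovers $t$ approximately from the first open level. If $t$ is above $s$, she reads only blanks, and $Y$ tells her little. This approximates upper censorship.

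\subsection{The attainable experiments}

\begin{theorem}\label{thm:main}
In both the interval case and the grid case, an experiment is attainable if and only if it fades. Every fading experiment is attainable without a report.
\end{theorem}

We use the theorem of \citet{Bla} in the following form. With finitely many states and standard Borel signal spaces, if $(P_i)$ has at least the value of $(P'_i)$ in every decision problem, then there is a Markov kernel $K$ with $P'_i=P_iK$ for all $i$.

\begin{proof}
Lemma \ref{lem:thin} gives necessity. Let $P$ fade, and fix $\varepsilon>0$.

In the interval case, divide $T$ into $d\geq2$ cells $T_i=[\tl+ih,\tl+(i+1)h)$, for $i=0,\dots,d-1$, ignoring the endpoint $\tu$. In the grid case, let the cells be the $d$ points and let $h$ be their spacing. Call $w$ a step problem if it is constant on cells. The value of any experiment in a step problem depends only on its averages over cells. We may therefore treat $i$ as the state and $t-ih$ as independent noise, uniform on $T_0$. Let $\bar P_i$ be the average of $P_t$ over $T_i$.

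Fading, applied to step problems, says that $(\bar P_0,\dots,\bar P_{d-2})$ has at least the value of $(\bar P_1,\dots,\bar P_{d-1})$ in every decision problem. Hence a single kernel $K$ satisfies $\bar P_{i+1}=\bar P_iK$ for all $i\leq d-2$. Let $s_0,s_1,\dots$ be a Markov chain with initial distribution $\bar P_0$ and transition kernel $K$. Then $s_i$ has distribution $\bar P_i$ for $i\leq d-1$.

We next make the signals finite. Each $\bar P_i$ has a density in $[0,1]$ with respect to $\sum_i\bar P_i$, a measure of mass $d$. Let $\phi$ record these $d$ densities, rounded to multiples of $\varepsilon/d$. It has finite range. Choosing the action that is best for the rounded densities loses at most $2\varepsilon\|w\|$ in a step problem.

Take an integer $L\geq d/\varepsilon$, and let $U$ be uniform on $\{0,\dots,L-1\}$ and independent of the chain. Consider the scheme with $J=L+d-1$,
\[
 X=hU,\qquad \xi_j=\phi(s_{j-U-1})\quad\text{for }j>U,
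\]
and fixed arbitrary contents for $j\leq U$. The levels are $y_j=\tl+jh$ in the interval case and $y_j=\tl+(j-\frac12)h$ in the grid case. In cell $i$, message $j$ is open exactly when $j\geq U+i+1$. The open messages contain, in order,
\[
 \phi(s_i),\ \phi(s_{i+1}),\ \phi(s_{i+2}),\ \dots
\]
Thus $Z$ reveals $\phi(s_i)$, the content of the first open message.

Conversely, $(Y,Z)$ can be generated from $(U+i,s_i)$ without knowing $i$. One adds the uniform noise to $h(U+i)$ and runs the chain forward from $s_i$, using the same kernel at each step. The index $U+i$ is independent of $s_i$, and its distribution is within $d/L\leq\varepsilon$ of that of $U$ in total variation. In every cell, the distribution of $(Y,Z)$ is therefore within $\varepsilon$ of one fixed garbling of $\bar P$.

Apply Lemma \ref{lem:seal}, with $\delta$ small and then $p$ large, so that the right side of \eqref{eq:error} averages at most $\varepsilon$ over each cell. Then $N$ reveals $\phi(s_i)$ with probability at least $1-\varepsilon$. By part (i), its distribution is within $2\varepsilon$ of a garbling of $\bar P$. The experiment $P'$ generated by this policy consequently satisfies
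\[
 |\val(P',w)-\val(P,w)|\leq4\varepsilon\|w\|\qquad\text{for every step problem }w.
\]
Let $\varepsilon\to0$ and, in the interval case, $d\to\infty$. The cell averages of any decision problem converge to it in norm, so the values converge for every problem. Each policy in this sequence extends to all larger cohorts by making the additional users eligible. Moving along the sequence slowly enough gives one policy for each $n$.
\end{proof}

The government draws in advance the signal that the late user should receive in each state. In a given state she reads that signal and also those intended for better states. Fading allows the government to arrange that these additional signals tell her nothing more, and the hidden scale prevents her from learning where in the sequence she began.

On a grid with spacing $h$, the condition is that $P_{t+h}=P_tK$ for one kernel $K$. With finitely many signals, this is a linear feasibility problem. With two states it always holds, since $K$ can ignore its input. Every two-state experiment is thus attainable.

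\section{Programme coverage and the value of persuasion}\label{sec:value}

\subsection{When the government need not know the state}

Call $v$ \emph{S-shaped} if it is convex below some point and concave above it, where either part may be empty.

\begin{theorem}\label{thm:shape}
In the interval case, let $v$ be twice continuously differentiable on $\theta(T)$. Then $V_n\to V^*$ for every prior with a continuous positive density if and only if $v$ is S-shaped.
\end{theorem}

Suppose, for instance, that late adoption has external benefit $\eta>0$, and that the late user's private cost has a positive, continuously differentiable, log-concave density $g$ on $[0,1]$. Then
\[
 v(\mu)=\int_0^\mu(\mu-x+\eta)g(x)\,dx,\qquad v''=g\left(1+\eta\,\frac{g'}{g}\right).
\]
Since $g'/g$ is nonincreasing, $v$ is S-shaped. The informed sender wants to disclose bad states and pool good ones, which is the kind of concealment that rebates permit.

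\subsection{The loss from a finite cohort}\label{sec:known}

Remain in the interval case, and let the late user have a known cost $c$ with $\E\theta<c<\theta(\tu)$. She chooses $a=\ind\{\mu\geq c\}$. Writing $u=\theta-c$, the government's payoff is $\E[(u+\eta)a]$. We call this the \emph{known-cost problem}.

Define $t_c$ by $\theta(t_c)=c$, and let $t^\circ\in(\tl,t_c)$ solve $\E[u\ind\{t\geq t^\circ\}]=0$. Put
\[
 \theta^*=\theta(t^*)=\max\{\theta(t^\circ),c-\eta\},\qquad a^*=\ind\{t\geq t^*\},\qquad
 \Delta=c-\theta^*,\qquad \beta=\frac\eta\Delta\geq1.
\]
We have $u+\eta=\beta(\theta-\theta^*)-(\beta-1)u$, and either $\beta=1$ or $\E[ua^*]=0$. Hence every random action $a\in\{0,1\}$ satisfies
\begin{equation}
 \E[(u+\eta)(a^*-a)]=\beta\,\E\big[|\theta-\theta^*|\ind\{a\neq a^*\}\big]+(\beta-1)\E[ua].\label{eq:loss}
\end{equation}
A best response has $\E[ua]\geq0$, and upper censorship at $t^*$ induces $a^*$. It follows that $V^*=\E[(u+\eta)a^*]$ and that \eqref{eq:loss} is the government's loss. If $\beta=1$, then $a^*$ is the first-best late decision. If $\beta>1$, the obedience constraint binds strictly. In that case define
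\[
 D=\E[t\,ua^*]=\E[(t-t_c)ua^*]>0.
\]

\begin{theorem}\label{thm:rate}
In the known-cost problem, $V_n\to V^*$. If $\beta>1$, then
\begin{equation}
 V^*-V_n=\frac{C^*+o(1)}{(\log n)^2},\qquad
 C^*=\frac{2\pi^2\eta\,\theta'(t^*)D^2}{f(t^*)\Delta^3},\label{eq:rate}
\end{equation}
and policies without a report achieve this asymptotic loss. When $\beta>1$, every sequence of policies whose payoffs tend to $V^*$ has $\E r\to1$.
\end{theorem}

To see where the rate comes from, note that the logarithm of the number of ineligible users is confined to a range of length $\log n$. Its distribution must taper at the ends of this range, so the number of non-adopters always carries some information. Where that information is unfavourable, the government must raise the cutoff to keep the pool persuasive. Where it is favourable, the government can lower the cutoff. These adjustments are of order $1/\log n$ and cancel to first order. What remains is proportional to the Fisher information of the hidden scale. The lower bound in \eqref{eq:rate} applies to all eligibility rules and all reports.

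\subsection{Choosing coverage when it is costly}\label{sec:costly}

Let a continuous function $\Phi$ on $[0,1]$ give early welfare per head, net of administrative and financing costs, at realised coverage $r$. Let $\omega>0$ be the weight on the late decision, and let the late cost $c$ be known. The government's value is
\[
 W_n=\sup_{\text{policies}}\E\big[\Phi(r)+\omega(\theta-c+\eta)a\big].
\]

Take first the environment of \citet{LZ}. The return is $0$ or $1$ with equal probability, signals have accuracy $q$, and $1/2<c<q<1$. In their notation, $\Phi(r)=E_E(r)-G(r)-\lambda s_0r$. Put
\[
 \gamma=\frac{1-c}{c},\qquad \kappa=\frac{1-q}{q},\qquad H=\frac{\omega(\eta-c)_+}{2}.
\]
The \emph{ladder} starting at $r_0$ has rungs $r_j=1-\kappa^j(1-r_0)$, for $j\geq0$.

\begin{theorem}\label{thm:ladder}
In this two-state environment, $W_n\to\frac\omega2(1-c+\eta)+\Lambda$, where
\begin{equation}
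 \Lambda=\sup_{r_0\in[0,1),\;k\in\{0,1,\dots\}}
 \frac{\Phi(r_0)+\sum_{j=1}^k\gamma^j\{\Phi(r_j)+H\}}{\sum_{j=0}^k\gamma^j}.\label{eq:ladder}
\end{equation}
The limit is approached by policies that issue no report, secretly draw a rung $j\leq k$ with geometric probabilities of ratio just below $\gamma$, and make each user eligible independently with probability $r_j$.
\end{theorem}

The rungs are spaced so that a bad technology under one programme produces the same take-up as a good technology under the next smaller one. The probabilities make the late user just willing to adopt when she cannot distinguish the two. She declines only when the smallest programme meets the bad state. If $\eta\leq c$, a single rung suffices. If $\eta>c$, adding a second rung to a fixed coverage $r_0$ is a strict improvement whenever $H>\Phi(r_0)-\Phi(r_1)$.

With an interval of states, the programmes that are confounded can be arbitrarily close in size, and no lower bound on the externality is needed. For comparison, any fixed coverage $r<1$ reveals the state in the limit, whatever the report, because $|N|/n\to(1-r)e^{-t}$.

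\begin{proposition}\label{prop:secret}
In the known-cost problem, suppose that $\Phi$ is maximised at $r^\circ\in(0,1)$ and is differentiable there. For all $\eta,\omega>0$,
\[
 \liminf_nW_n>\Phi(r^\circ)+\omega\,\E[(u+\eta)\ind\{u\geq0\}].
\]
The right side is the highest limiting welfare at a fixed coverage below one. Two programme sizes and one sealed message suffice for the strict gain.
\end{proposition}

\section{Observation and extensions}\label{sec:extensions}

\subsection{Aggregate take-up}

The ladder works equally well when the late user sees only how many users adopted. With an interval of states, the full persuasion value requires more.

\begin{proposition}\label{prop:count}
In the known-cost problem, suppose that the late user observes only $(|N|,m)$. Then the government's payoff is bounded away from $V^*$, uniformly over cohort sizes and policies.
\end{proposition}

An observer of counts can simulate a worse state by scaling the count up. She can thereby detect states just above the cutoff and decline in them. An observer of names cannot do this, since she does not know which names to add. With a large enough cohort, the government's persuasion value is therefore strictly higher when individual choices are public.

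\subsection{Charges as well as rebates}

Suppose now that the government can also secretly \emph{block} early users, for example by a charge that deters adoption after either signal. A policy then makes each user subsidised, blocked, or free to follow her signal. The assignment and the report remain independent of the state and the signals.

\begin{proposition}\label{prop:block}
In both the interval case and the grid case, if the government can subsidise and block users, and the late user observes individual actions and the report, then every experiment is attainable.
\end{proposition}

A non-adoption no longer proves that a low signal was received, so Lemma \ref{lem:thin} does not apply. The fading restriction thus comes from the fact that rebates move behaviour in one direction only. The government's ignorance of the state imposes no restriction of its own.

\section{Application and limits of the policy instruments}\label{sec:limits}

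Theorems \ref{thm:shape} and \ref{thm:rate} fit a pilot that is small relative to its audience. Suppose that $\mathcal N$ late users observe the cohort and that the net cost per early user is bounded. In the known-cost problem with $\beta>1$, a cohort of about $\mathcal N/(\log\mathcal N)^3$ users gives a shortfall of $(C^*+o(1))/(\log\mathcal N)^2$ per late user, including the cost of the pilot. With $\beta=1$, the same cohort size approaches the allocation that a Pigouvian subsidy to all late users would produce. Theorem \ref{thm:ladder} and Proposition \ref{prop:secret} fit cohorts of comparable size.

The sealed messages make strong demands on the environment. The government must commit to a highly correlated lottery, every rebate must work, and the late user must draw correct inferences from individual identities. Early users must not pool their eligibility records or observe one another before acting. We regard the construction as a bound on what control over eligibility can achieve, and do not suggest that existing programmes use it. The ladder requires less, since the only correlation it uses is an undisclosed draw of programme size.

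Two problems remain open. With costly coverage and an interval of states, we show that secret coverage helps but do not find the optimal programme. For finite state sets that are unevenly spaced, fading remains necessary, but we do not characterise the attainable experiments.

\section{Conclusion}\label{sec:conclusion}

Observing a large cohort does not protect later users from the informational effects of a subsidy programme. When states form an interval or a grid, a government that can commit to correlated hidden eligibility can approach every fading experiment, and no other. In standard adoption problems this includes the disclosure rule that a fully informed sender would choose. Keeping the government uninformed and making every action public are therefore not enough to prevent it from managing beliefs. In our model, fixing and announcing a coverage rate below one is enough, because take-up then reveals the state.

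\newpage
\appendix

\section{Proof of Theorem \ref{thm:shape}}

\begin{proof}
\citet{KMZ} prove that, if the sender's payoff depends on the posterior mean and has a quasi-concave derivative, upper censorship is optimal for every prior with a positive density on an interval. An S-shaped $v$ satisfies this condition. Upper censorship fades, so it is attainable by Theorem \ref{thm:main}. Weak convergence of the distribution of $\mu$ gives $V_n\to V^*$.

Suppose that $v$ is not S-shaped. Then $v''$ is negative at some interior point and positive at an interior point $x_2$ to its right. Let $x_0=\sup\{x<x_2:v''(x)<0\}$. On $[x_0,x_2]$ the function $v$ is convex, and strictly so near $x_2$. Its second divided difference $v[x_0,x,x_2]$ is therefore positive for all $x\in[x_0,x_2]$. By continuity, this positivity survives small changes in the two endpoints. We can thus choose an interior $x_1$ near $x_0$ with $v''(x_1)<0$ and the following property. For all small $\varepsilon\geq0$, the chord of $v$ from $x_1+\varepsilon$ to $x_2-\varepsilon$ lies strictly above $v$ between these points, and its slope exceeds $v'$ at the left end and is below $v'$ at the right end.

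For small $\varepsilon>0$, define a continuous function $\varphi$ on $[x_1-\varepsilon,x_2+\varepsilon]$. It equals the tangent to $v$ at $x_1$ on $[x_1-\varepsilon,x_1+\varepsilon]$, equals $v$ on $[x_2-\varepsilon,x_2+\varepsilon]$, and is affine in between. Then $\varphi$ is convex, has kinks at both junctions, and is strictly convex on its last piece. Moreover $\varphi\geq v$, with equality only at $x_1$ and on the last piece.

Choose a short interval $S\subset T$ and $h>0$ such that $\theta(S)$ lies strictly within $\varepsilon$ of $x_1$, the average of $\theta$ over $S$ is $x_1$, and $\theta(S+h)$ lies strictly within $\varepsilon$ of $x_2$. Consider for now the uniform prior on $S\cup(S+h)$. Every experiment satisfies
\begin{equation}
 \E v(\mu)\leq\E\varphi(\mu)\leq\E\varphi(\theta),\label{eq:jensen}
\end{equation}
and pooling $S$ while revealing all other states gives equality.

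Suppose that the payoffs of a sequence of policies tend to $\E\varphi(\theta)$. Along a subsequence, the joint distribution of $(\theta,\mu)$ converges weakly. The limit satisfies $\E[\theta\mid\mu]=\mu$ and gives equality throughout \eqref{eq:jensen}. The first equality puts $\mu$ at $x_1$ or in the last piece. The second puts $\theta$ in the set where $\varphi$ meets the tangent to $v$ at $\mu$. In the limit, therefore, $\mu=x_1$ on $S$ and $\mu=\theta$ on $S+h$. Along the subsequence, the posterior mean converges to these values in probability.

Let $S^+$ be the upper half of $S$. Given $t\in S+h$, the posterior mean identifies whether $t\in S^++h$ with vanishing error. Apply this test after thinning $N$ as in Lemma \ref{lem:thin}. The result is a randomised test $\chi\in\{0,1\}$ that, given $t\in S$, converges in probability to $\ind\{t\in S^+\}$. Since $\chi$ depends only on the observation and independent randomisation,
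\[
 0=\E\Big[(\theta-\mu)\,\chi\,\ind\Big\{\mu<\frac{x_1+x_2}2\Big\}\Big]
 \longrightarrow\E[(\theta-x_1)\ind\{t\in S^+\}]>0.
\]
This contradiction shows that $\sup_nV_n<V^*$ under the prior considered.

It remains to pass to a continuous positive density. The payoff of an experiment is the integral of $k_0\,v(k_1/k_0)$, where $k_0$ and $k_1$ are the densities of $\int P_tf\,dt$ and $\int\theta P_tf\,dt$ with respect to a dominating measure. This integrand is Lipschitz in $(k_0,k_1)$, because $v$ and $v'$ are bounded. Payoffs are thus Lipschitz in the prior, in total variation, uniformly over experiments. The strict gap persists for every continuous positive density close enough to the prior above.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

\subsection{Convergence and coverage}

Upper censorship at $s\in(t^*,t_c)$ has pooled mean strictly above $c$. Its posterior mean thus has no atom at $c$, the only discontinuity of $v(\mu)=(\mu-c+\eta)\ind\{\mu\geq c\}$. Theorem \ref{thm:main} gives $\lim_nV_n\geq\E[(u+\eta)\ind\{t\geq s\}]$. Letting $s\downarrow t^*$ proves $V_n\to V^*$.

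Assume $\beta>1$ for the rest of this appendix. Since the late user observes $|N|$, her best response satisfies
\begin{equation}
 \E[\lambda(|N|)\,ua]\geq0\qquad\text{for every function }\lambda\geq0.\label{eq:obey}
\end{equation}
Taking $\lambda=|N|/n$ gives $0\leq\E[1-r]\,\E[e^{-t}ua^*]+\Prb(a\neq a^*)$. Here $\E[e^{-t}ua^*]=\E[(e^{-t}-e^{-t_c})ua^*]<0$. If the loss \eqref{eq:loss} tends to zero, then so does $\Prb(a\neq a^*)$, and hence $\E r\to1$.

For the two bounds on the loss, put
\[
 A=\frac{f(t^*)\Delta^2}{2\beta\theta'(t^*)},\qquad\text{so that}\qquad C^*=\frac{\pi^2D^2}{A}.
\]

\subsection{The lower bound on the loss}

Let $L=\log n$, and fix $\tau\in(0,\pi)$ and $\varepsilon>0$. On $[0,1]$ define $z(s)=(D\tau/A)\tan(\tau(s-\frac12))$, so that
\begin{equation}
 Dz'(s)-Az(s)^2=\frac{\tau^2D^2}{A}.\label{eq:riccati}
\end{equation}
Extend $z$ to a bounded function on $\mathbb R$ with two bounded derivatives. Put
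\[
 \zeta=\frac1L\,z\!\left(\frac{\log(1+|N|)}{L}\right).
\]
For large $n$ we have $\beta-1+\zeta\geq0$. By \eqref{eq:loss} and \eqref{eq:obey}, the loss of any policy is then at least $\E\Gamma$, where
\[
 \Gamma=\beta(\theta-\theta^*)(a^*-a)-\zeta ua.
\]
We bound $\E[\Gamma\mid M]$ uniformly over policies. Recall that $M$ is independent of $t$.

For $M\geq1$, write $\log(1+|N|)=\log M-t+e_M$. By Hoeffding's inequality, $e_M=O(M^{-1/4})$ outside an event of probability $2e^{-2\sqrt M}$, and always $|e_M|\leq\log(1+M)+\tu$. Hence $\E[e_M^2\mid M]\to0$ as $M\to\infty$. Fix $M_0$, independently of $n$, such that $\sup|z'|\cdot\E[|e_M|\mid M]\leq\varepsilon$ for all $M>M_0$.

Suppose first that $M\leq M_0$. Given $(I,m)$, the event $N=\emptyset$ has probability at least $(1-e^{-\tl})^{M_0}$ in every state, and the action is constant on it. Therefore
\begin{equation}
 \E[(\theta-\theta^*)(a^*-a)\mid M]\geq(1-e^{-\tl})^{M_0}\min\{\E(\theta-\theta^*)_+,\E(\theta^*-\theta)_+\}>0.\label{eq:small}
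\end{equation}
Since $\zeta=O(1/L)$, we obtain $\E[\Gamma\mid M]\geq C^*/L^2$ for large $n$.

Suppose next that $M>M_0$. Put $s=(\log M)/L\in[0,1]$ and $\bar\zeta=z(s)/L-tz'(s)/L^2$. Taylor's theorem gives $\E[|\zeta-\bar\zeta|\mid M]\leq\varepsilon/L^2+O(L^{-3})$. Using $|u|\leq1$, $\E[ua^*]=0$ and $\E[tua^*]=D$, we find
\[
 \E[\Gamma\mid M]\geq\frac{Dz'(s)-\varepsilon}{L^2}
 +\E\big[(a^*-a)\{\beta(\theta-\theta^*)+u\bar\zeta\}\mid M\big]-O(L^{-3}).
\]
Almost surely, $a^*-a$ is either zero or the sign of $\theta-\theta^*$. The last integrand is thus at least
\[
 \min\{0,\ \beta|\theta-\theta^*|+\operatorname{sgn}(\theta-\theta^*)\,u\bar\zeta\}.
\]
This is nonzero only where $|\theta-\theta^*|=O(1/L)$. In that region $u\bar\zeta=-\Delta z(s)/L+O(L^{-2})$, and the density of $\theta$ is $f(t^*)/\theta'(t^*)+o(1)$. Its expectation is therefore
\[
 -\frac{f(t^*)}{\theta'(t^*)}\cdot\frac{\Delta^2z(s)^2}{2\beta L^2}+o(L^{-2})=-\frac{Az(s)^2}{L^2}+o(L^{-2}),
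\]
uniformly in $s$. By \eqref{eq:riccati}, $L^2\E[\Gamma\mid M]\geq\tau^2D^2/A-\varepsilon-o(1)$. Averaging over $M$, and then letting $\varepsilon\downarrow0$ and $\tau\uparrow\pi$, gives $\liminf_n(\log n)^2(V^*-V_n)\geq C^*$.

\subsection{A message scheme attaining the bound}

Now let $L=\log n-43\log\log n$, $R=L^{1/4}$ and $h=L^{-3}$. Let $X$ have density
\[
 \nu(x)=\frac2L\sin^2\frac{\pi x}{L},\qquad0\leq x\leq L.
\]
Put $\sigma=\nu'/\nu$ and $\rho(y)=\min\{y,L-y\}$. Direct calculation gives
\begin{equation}
 \sigma=O(\rho^{-1}),\qquad\sigma'=O(\rho^{-2}),\qquad\nu=O(\rho^2/L^3),\qquad
 \int_0^L\nu\sigma^2=\frac{4\pi^2}{L^2}.\label{eq:nu}
\end{equation}
All estimates below are uniform over $y\in[R,L-R]$ and $t\in T$. The ratio $\nu(y-t)/\nu(y)$ equals $1-t\sigma(y)+O(\rho^{-2})$, and its derivative in $y$ is $O(\rho^{-2})$. Define
\[
 \Psi(y,b)=\int_b^{\tu}\frac{\nu(y-t)}{\nu(y)}\,(u(t)-h)f(t)\,dt.
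\]
Then $\Psi(y,t^*)=-D\sigma(y)+O(\rho^{-2})$ and $\partial_y\Psi=O(\rho^{-2})$. Also $\partial_b\Psi\to\Delta f(t^*)>0$ as $L\to\infty$ and $b\to t^*$. For large $L$, the equation $\Psi(y,b)=0$ therefore has a unique root $b(y)$ in a fixed neighbourhood of $t^*$. By the implicit function theorem it is continuously differentiable, and
\begin{equation}
 b(y)-t^*=(1+o(1))\frac{D\sigma(y)}{\Delta f(t^*)}+O(\rho^{-2}),\qquad b'(y)=o(1).\label{eq:cutoff}
\end{equation}
The joint density of $(t,Y)$ is $f(t)\nu(y-t)$. Thus $\E[u\mid Y=y,\,t\geq b(y)]=h$.

Take levels $y_j=R+(j-1)h$ for $1\leq j\leq J=\lfloor(L-2R)/h\rfloor+1$. Set $\xi_1=0$ and
\[
 \xi_j=\ind\{X>y_{j-1}-b(y_{j-1})\}\qquad\text{for }j\geq2.
\]
Let $G$ be the event that there is a first open message, that its index is at least two, and that it contains zero. This event is determined by $Z$. Since $y-b(y)$ is increasing, all open messages contain zero on $G$. If $Y=y\in[y_{j-1},y_j)$, the observation $(Y,Z)$ on $G$ therefore conveys exactly that $Y=y$ and that
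\[
 t\geq\tilde b(y):=b(y_{j-1})+y-y_{j-1}\in[b(y),b(y)+2h].
\]
Raising the cutoff from $b(y)$ to $\tilde b(y)$ raises the conditional mean of $u$, by at most $O(h)$. Hence
\begin{equation}
 \E[u\mid Y,Z]\geq h\ \text{ on }G,\qquad\E[u\ind_G]=O(h).\label{eq:margin}
\end{equation}

We evaluate \eqref{eq:loss} at the action $\ind_G$. Its last term is $O(L^{-3})$. The event $Y\notin[y_1,y_J)$ has probability $O(R^3/L^3)=o(L^{-2})$. The remaining contribution is
\[
 (1+o(1))\,\frac{\beta\theta'(t^*)f(t^*)}2\int_{y_1}^{y_J}\nu(y)\,(\tilde b(y)-t^*)^2\,dy.
\]
By \eqref{eq:cutoff}, $(\tilde b-t^*)^2=(1+o(1))D^2\sigma^2/(\Delta f(t^*))^2+O(\rho^{-3})$. By \eqref{eq:nu}, the error term contributes $O(L^{-3}\log L)$. Consequently,
\begin{equation}
 V^*-\E[(u+\eta)\ind_G]\leq\frac{\beta\theta'(t^*)D^2}{2\Delta^2f(t^*)}\cdot\frac{4\pi^2}{L^2}+o(L^{-2})
 =\frac{C^*+o(1)}{L^2}.\label{eq:ideal}
\end{equation}

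\subsection{The late user's response}

Apply Lemma \ref{lem:seal} with $\delta=L^{-9}$ and a prime $p=2k+1$ such that $k\geq L^{19}$ and $p=O(L^{19})$. Such a prime exists by Bertrand's postulate. Since $J\leq L^4$, the construction needs $O(L^{42}e^L)=o(n)$ users. The density of $X$ is at most $2/L$, so the right side of \eqref{eq:error} is at most
\[
 \epsilon=4L^{-6}+L^4e^{-L/9}=O(L^{-6}).
\]

Let $a(N)$ be the late user's best response, and let $\widehat G$ be the event that $\widehat Z(N)$ indicates $G$. She observes $\widehat G$, so optimality gives
\[
 \E[ua(N)]\geq\E[u\ind_{\widehat G}]\geq\E[u\ind_G]-\epsilon,\qquad
 \E[u(1-a(N))\ind_{\widehat G}]\leq0.
\]
The second inequality implies $\E[u(1-a(\widetilde N))\ind_G]\leq\epsilon$. By Lemma \ref{lem:seal}(i), $\widetilde N$ is independent of $t$ given $(Y,Z)$. By \eqref{eq:margin}, the same expectation is thus at least $h\,\Prb(G,\,a(\widetilde N)=0)$. It follows that
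\[
 \Prb(a(N)=1)\geq\Prb(G)-\epsilon/h-\epsilon.
\]
The government's payoff $\E[ua(N)]+\eta\Prb(a(N)=1)$ is therefore at least $\E[(u+\eta)\ind_G]-O(L^{-3})$. Together with \eqref{eq:ideal} and $L\sim\log n$, this completes the proof of Theorem \ref{thm:rate}.\qed

\section{Proofs for costly coverage}

\subsection{Proof of Theorem \ref{thm:ladder}}

\begin{proof}
Fix $r_0<1$, $k\geq0$ and $\gamma'\in(0,\gamma)$. Draw $j\in\{0,\dots,k\}$ with probability proportional to $(\gamma')^j$, and make each user eligible independently with probability $r_j$. Given $(j,\theta)$, users decline independently with probability $q(1-r_0)\kappa^{j+\theta}$. The distribution of the observation thus depends only on $j+\theta$, and it reveals this sum in the limit.

The posterior probability of $\theta=1$ is zero if $j+\theta=0$ and one if $j+\theta=k+1$. Otherwise it is $1/(1+\gamma')>c$. In the limit, the late user therefore adopts unless $j=\theta=0$. Realised coverage converges to $r_j$, so welfare converges to
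\[
 \E\Phi(r_j)+\frac\omega2(1-c+\eta)+\frac\omega2(\eta-c)\Prb(j\geq1).
\]
For $\eta>c$, letting $\gamma'\uparrow\gamma$ and optimising over $(r_0,k)$ gives the lower bound. For $\eta\leq c$, we have $\Lambda=\max\Phi$, and $k=0$ suffices.

For the upper bound, write $r^+=1-\kappa(1-r)$. With $(r_j)$ the ladder starting at $r\in[0,1]$, define
\[
 \psi(r)=\max\Big\{0,\ \sup_{k\geq0}\sum_{j=0}^k\gamma^j\{\Phi(r_j)+H-\Lambda\}\Big\}.
\]
The sums are equicontinuous in $r$, so $\psi$ is continuous. By \eqref{eq:ladder}, each sum is at most $H$. Separating the first term of the sum, we obtain
\begin{equation}
 0\leq\psi\leq H,\qquad\psi(r)\geq\Phi(r)+H-\Lambda+\gamma\psi(r^+).\label{eq:dual}
\end{equation}

Take any policy, and let $\E_0$ and $\E_1$ denote expectations given $\theta$. Put $\hat r=\max\{0,1-|N|/(nq)\}$. Given $I$, the fraction $|N|/n$ has mean $q(1-r)$ in state $0$ and $q(1-r^+)$ in state $1$, and variance at most $1/n$. Uniformly over policies, $\hat r-r\to0$ in probability in state $0$, and $\hat r-r^+\to0$ in state $1$. The late user observes $\hat r$, so $\E[\psi(\hat r)(\theta-c)a]\geq0$. Equivalently, $\E_0[\psi(\hat r)a]\leq\gamma\E_1[\psi(\hat r)a]$. Since $r$ is independent of the state,
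\[
 \E_0[\psi(r)a]\leq\gamma\,\E\psi(r^+)+o(1).
\]
Using \eqref{eq:dual},
\[
 H\,\E_0a\leq\E[H-\psi(r)]+\E_0[\psi(r)a]\leq\Lambda-\E\Phi(r)+o(1).
\]
Welfare is at most $\E\Phi(r)+\frac\omega2(1-c+\eta)+H\,\E_0a$, which proves the upper bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:secret}}

\begin{proof}
Let $x=-\log(1-r^\circ)$, and let $X$ equal $x$ or $x+3\varepsilon$ with equal probability. Use one message, with level $x+t_c+2\varepsilon$ and content $X$. Consider first an observer of $(Y,Z)$, and call her best response $a^\circ$.

If the message is open, she learns $t$. Otherwise the state is either $t_1=Y-x\geq t_c+2\varepsilon$ or $t_2=t_1-3\varepsilon\geq t_c-\varepsilon$. If $t_2>t_c$, she strictly prefers to adopt. If $t_2\leq t_c$, both states are within $3\varepsilon$ of $t_c$, and for small $\varepsilon$,
\[
 f(t_1)u(t_1)+f(t_2)u(t_2)\geq f(t_c)\theta'(t_c)\varepsilon+o(\varepsilon)>0,
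\]
so she again adopts. Thus $a^\circ=1$ exactly when $t\geq t_c$, or when $X=x+3\varepsilon$ and $t\geq t_c-\varepsilon$. Relative to full revelation, weighted late welfare rises by $\frac12\omega\eta f(t_c)\varepsilon+o(\varepsilon)$. Since $\Phi'(r^\circ)=0$, we have $\E\Phi(1-e^{-X})=\Phi(r^\circ)-o(\varepsilon)$. Fix $\varepsilon$ so that the net gain is positive.

Apply Lemma \ref{lem:seal} with $p\to\infty$, $p^2=o(n)$ and $\delta=p^{-1/4}$, making the additional users ineligible with probability $e^{-X}$. Coverage converges to $1-e^{-X}$. The late user can decode $Z$ and estimate $Y$ consistently, so she can reproduce $a^\circ$ with probability tending to one. Her best response therefore satisfies $\E[u(a^\circ-a(N))]\leq o(1)$. Replacing $N$ by $\widetilde N$ and conditioning on $(Y,Z)$ gives
\[
 \E\big[\,|\E[u\mid Y,Z]|\,\ind\{a(\widetilde N)\neq a^\circ\}\big]\to0.
\]
Since $\E[u\mid Y,Z]\neq0$ almost surely, $\Prb(a(N)\neq a^\circ)\to0$. The gain is thus realised in the limit.
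\end{proof}

\section{Proofs for the extensions}

\subsection{Proof of Proposition \ref{prop:count}}

\begin{proof}
Let $O=|N|+U$, where $U$ is independent and uniform on $(0,1)$. We first show that, if $t$ is uniform on a compact interval $S\subset(0,\infty)$, then the distribution of $\log(M/O)$ given $M$ converges in total variation to the uniform distribution on $S$ as $M\to\infty$. For $1\leq k\leq M$, the substitution $x=e^{-t}$ gives
\[
 \Prb(|N|=k\mid M)=\frac1{|S|}\int_S\binom Mke^{-kt}(1-e^{-t})^{M-k}\,dt
 =\frac{\Prb(-\log B_k\in S)}{k|S|},
\]
where $B_k$ has the beta distribution with parameters $k$ and $M-k+1$. The density of $\log(M/O)$ at $y$ is $Me^{-y}\Prb(|N|=k\mid M)$, with $k=\lfloor Me^{-y}\rfloor$. For this $k$, $B_k\to e^{-y}$ in probability. The density thus tends to $1/|S|$ in the interior of $S$, and Scheff\'e's lemma gives the claim.

Suppose that the payoffs of a sequence of policies tend to $V^*$. Let $a(k,m)$ be the late user's best response, set to zero at impossible observations. By \eqref{eq:loss}, her action converges to $a^*$ in probability. Inequality \eqref{eq:small} holds here as well, so $M\to\infty$ in probability.

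Fix $h>0$ with $\tl<t^*-h$ and $t^*+h<t_c$, and define $a'=a(\lfloor e^hO\rfloor,m)$. Let $S$ be either $[t^*-h,t^*]$ or $[t^*,\tu-h]$. Apply the claim conditionally on $(M,m)$. It shows that the distribution of $(e^hO,m)$ when $t$ is uniform on $S+h$ is within $o(1)$ of the distribution of $(O,m)$ when $t$ is uniform on $S$. Since $f$ is bounded above and away from zero, $a'\to0$ in probability on $[t^*,t^*+h]$ and $a'\to1$ on $[t^*+h,\tu]$.

The late user can follow the randomised rule $a(|N|,m)\,a'$. Its payoff tends to $\E[u\ind\{t\geq t^*+h\}]$, which exceeds $\E[ua^*]$ because $u<0$ on $[t^*,t^*+h]$. This contradicts the optimality of $a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}

\begin{proof}
Fix an experiment $P$ and $\varepsilon>0$. Take the cells, the averages $\bar P_i$ and the rounding $\phi$ from the proof of Theorem \ref{thm:main}; their definitions do not use fading. Regard the range of $\phi$ as a subset of a finite vector space $E$ over $\F_2$. Let $S\in\F_2^k$ record $k$ signals, with $S_j=1$ for a low signal. For large $k$, an estimator $\hat\imath(S)$ identifies the cell with average error at most $\varepsilon$ in each cell.

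Let the government draw a random function $g:\F_2^k\to E$ such that each $g(s)$ has the distribution of $\phi$ under $\bar P_{\hat\imath(s)}$. The value of observing $g(S)$ is within $4\varepsilon\|w\|$ of $\val(P,w)$ in every step problem. By the limiting argument in Theorem \ref{thm:main}, it suffices to construct an observation that reveals $g(S)$ and is arbitrarily close in total variation to a garbling of it.

We first use a private simultaneous messages protocol. Draw a key $\varkappa\in\F_2^k$ and pads $\pi_j(z)\in E$, for $j\leq k$ and $z\in\F_2^k$, all independent and uniform. The report is the table
\[
 m(z)=g(z+\varkappa)+\sum_{j=1}^k\pi_j(z),\qquad z\in\F_2^k.
\]
For a bit $s$, let the label $\ell_j(s)$ consist of $s+\varkappa_j$ and all pads $\pi_j(z)$ with $z_j=s+\varkappa_j$. An observer of $(m,\ell_1(S_1),\dots,\ell_k(S_k))$ knows $z^*=S+\varkappa$ and all pads at $z^*$, so she recovers $g(S)$. Given $(g,S)$, the index $z^*$ and the revealed pads are independent and uniform. Every entry $m(z)$ with $z\neq z^*$ contains an unrevealed pad that appears nowhere else, so these entries are also independent and uniform. Her observation is thus a garbling of $g(S)$.

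It remains to publish $\ell_j(S_j)$ through adoption decisions. The labels lie in a finite vector space $E'$ over $\F_2$. For each $j$, form a group containing $B\geq3$ users of each public type $x\in E'$. Leave one user free, chosen uniformly among those of type $\ell_j(0)+\ell_j(1)$, and let $S_j$ be her signal. Subsidise or block the others uniformly at random, subject to the types of the blocked users summing to $\ell_j(0)$. Subsidise everyone outside the groups. The types of the non-adopters in group $j$ then sum to $\ell_j(S_j)$.

Condition on $S$ and on $(g,\varkappa,\pi)$. Let $\mathcal U$ be the uniform distribution over action profiles in group $j$ with that sum. Under $\mathcal U$, any two actions are independent fair bits, because the remaining users still include every type. Given the identity of the free user, the actual profile has distribution $\mathcal U$ conditioned on her non-adoption indicator being $S_j$. Averaging over her identity, its density with respect to $\mathcal U$ is twice the fraction of the $B$ users of her type whose indicator equals $S_j$. This density has mean one and variance $1/B$, so the profile is within $1/(2\sqrt B)$ of $\mathcal U$ in total variation.

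The groups are conditionally independent, and $\mathcal U$ depends only on $\ell_j(S_j)$. The late user's observation therefore reveals $g(S)$ and is within $k/(2\sqrt B)$ of a garbling of it. Taking $B$ large completes the proof.
\end{proof}

\end{document}
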